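# Allocating Opportunities on a Ladder of Classes: The Cost of Meritocracy and Affirmative Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari and Kleinberg showed that a society with two socioeconomic classes can be led to affirmative action purely by maximizing its payoff over many generations. We ask whether this remains true with more classes. We keep their uniform abilities, linear success probabilities and discounted objective, but let each success move a family one step up a ladder of $K+1$ classes, with no net downward mobility. The conclusion can then reverse. Already with three classes, there are parameters for which every optimal policy favors the middle class over the bottom. For every $K$, a hereditary rule that ignores ability earns at least half of the optimum. Meritocracy loses a factor of $\Theta(K^{1/4})$ in the worst case, and so does the best affirmative action policy. More generally, fix $\kappa>0$ and allow selection to weigh class at most $\kappa$ times as heavily as performance does. The worst-case loss is then $\Theta\big(K^{1/(1+\sqrt\kappa)^2}\big)$.

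## 1 Introduction

An opportunity such as a college education benefits its recipient, and it also changes the starting point of the recipient's children. A society that allocates opportunities is therefore choosing its future pool of candidates as well. Heidari and Kleinberg (2021) built a model around this observation, with one advantaged and one disadvantaged class. In its basic version, the optimal policy never needs to set a higher threshold for the disadvantaged, and it sets a strictly lower one when they are numerous enough. Efficiency alone produces socioeconomic affirmative action.

With two classes, however, being advantaged is the same as having nowhere left to rise. A success by an advantaged agent does nothing for later generations. How much of the case for affirmative action rests on this feature? And if other policies do better when there are more classes, how much better can they do?

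**A Ladder of Classes.** In the model of Heidari and Kleinberg, an agent of ability $a$ and class $c\in\{0,1\}$ succeeds with probability $\sigma a+\tau c$. We use the same formula with $c\in\{0,\dots,K\}$, and let each success raise a family by one class. As in their model, abilities are drawn afresh and uniformly in each generation. Opportunities are available for an $\alpha$ fraction of the population, and society maximizes the discounted number of successes.

**Summary of Results.** We first show that the order of the optimal thresholds can reverse as soon as $K\ge2$. Suppose every class is populated, class matters little compared with ability, and successes are sufficiently rare. Then the initial thresholds of every optimal policy strictly *decrease* from class $0$ to class $K-1$ (Proposition 1).

Next we consider a rule that hands the opportunities to the initially best-off families forever, whatever their ability. On every instance of the model it earns at least half of the optimum (Theorem 1).

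Our main result determines the cost of limiting such favoritism (Theorem 2). Suppose selection may weigh class at most $\kappa$ times as heavily as the success probability does. The case $\kappa=1$ consists of meritocracy and all affirmative action policies. Smaller values require affirmative action, and larger values permit a bounded legacy preference. Up to constants depending on $\kappa$, the best such policy loses a worst-case factor of

$$K^{1/(1+\sqrt\kappa)^2}.$$

The guarantee is achieved by ranking agents by $\sigma a+\kappa\tau c$. In particular, meritocracy loses $\Theta(K^{1/4})$, and no schedule of affirmative action improves this order.

**Limitations and Interpretations.** Theorem 2 is a worst-case statement about long ladders. Its hard instances have very scarce opportunities and long horizons. All our results assume linear returns to class and no net downward mobility, and the objective places no value on equality. They describe the reach of one efficiency argument for affirmative action, and they are not a recommendation of hereditary privilege.

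### Related Work

**Intergenerational Models of Selection.** The closest work is Heidari and Kleinberg (2021), which took up a question of Durlauf (2008). Durlauf (2026) contrasts backward-looking and forward-looking notions of merit. Acharya et al. (2022) allow continuous wealth and a university that weighs wealth against talent, but their university is myopic and has no capacity limit. Pokharel et al. (2025) study the disparities that meritocratic selection creates when there are two types.

**The Long-term Price of Fairness.** Mouzannar et al. (2019) compare myopic policies with and without equal selection rates. Jabbari and Wang (2026) allow many score levels and constrain the gap between two groups' mean scores. They give conditions under which the long-run cost of that constraint is small. Their model has no capacity limit, whereas competition for a fixed number of places drives our bounds.

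**Favoring Early Winners.** Meyer (1991) and Drugov et al. (2026) show that a bias toward early winners helps an organization learn who is able. In improving bandits, approximation gaps arise because the reward curves are unknown (Blum and Ravichandran, 2024). Our planner has nothing to learn, so the loss has a different source.

**Techniques.** Theorem 1 uses the Lagrangian relaxation of Whittle (1988). Lemma 4 is a quantitative form of the familiar preservation of likelihood-ratio orders by birth processes (Karlin, 1968). The dynamics also resemble the coarsening model of Carr and Penrose (1998), though we use no result about that model.

## 2 A Dynamic Model with Many Classes

### Agents, Classes, and Generations

There is a unit mass of families, each with one agent per generation. A fraction $\phi_t(c)$ of generation $t$ is in class $c\in\{0,\dots,K\}$, where $K\ge 1$. Abilities are independent and uniform on $[0,1]$.

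In each generation a mass $\alpha\in(0,1)$ receives the opportunity. A recipient of ability $a$ and class $c$ succeeds with probability $\sigma a+\tau c$, where $\sigma,\tau>0$ and $\sigma+\tau K\le1$. The child of a successful recipient has class $\min\{c+1,K\}$. Every other child inherits its parent's class.

### Thresholds and Payoffs

A *policy* admits the ablest fraction $\pi_t(c)$ of each class, subject to $\sum_c\phi_t(c)\pi_t(c)=\alpha$. Its threshold on success probability for class $c$ is $\theta_t(c)=\sigma(1-\pi_t(c))+\tau c$. An agent of class $c$ is admitted and succeeds with probability

$$\lambda_t(c)=\pi_t(c)\Big(\sigma+\tau c-\frac\sigma2\,\pi_t(c)\Big).\tag{1}$$

The mass of successes in class $c$ is $J_t(c)=\lambda_t(c)\phi_t(c)$, and the generation's payoff is $r_t=\sum_cJ_t(c)$. For a discount factor $\gamma\in(0,1)$, let $W_s=\sum_{t\ge s}\gamma^{t-s}r_t$. The policy's payoff is $W=W_0$, and $\mathrm{OPT}$ is its maximum over policies. An *instance* consists of $K,\sigma,\tau,\alpha,\gamma$ and $\phi_0$.

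For $K=1$ this is the basic model of Heidari and Kleinberg. As in their paper, every child may also redraw its class from the population with a common probability. This leaves the sequence $\phi_t$ unchanged under every policy, so we omit it.

We write

$$L=\frac\sigma\tau,\qquad z_c=\frac\sigma2+\tau c,\qquad x=\frac{1-\gamma}{\gamma\tau}.$$

Here $L$ is the number of classes that the whole range of ability is worth, and $z_c$ is the mean success probability of class $c$. The parameter $x$ measures impatience, with $\gamma=1/(1+x\tau)$. By (1),

$$\pi_t(c)z_c\le\lambda_t(c)\le\min\{z_c,\ \pi_t(c)(z_c+z_0)\}.\tag{2}$$

The *top $\beta$* of a generation is a mass $\beta$ of families taken from its highest classes. We let $\mathrm{Top}^\beta_t(f)$ denote the total of $f(c)$ over them in generation $t$. For increasing $f$, this total is nondecreasing in $t$.

### Class Weights and Allocation Rules

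**Definition 1 (Class Weight).** A policy has *class weight at most $\kappa$* if $\pi_t(c+1)-\pi_t(c)\le\kappa/L$ for all $t$ and all $c<K$.

Class weight at most $1$ says exactly that $\theta_t(0)\le\dots\le\theta_t(K)$. This is the extension to many classes of weak affirmative action, as defined by Heidari and Kleinberg.

We study three rules.

- The *$\kappa$-score rule* admits the agents with the largest values of $\sigma a+\kappa\tau c$. It has class weight at most $\kappa$. The $1$-score rule is *meritocracy*.
- The *class-first rule* ranks agents by class and breaks ties by ability.
- The *hereditary rule* admits the top $\alpha$ of generation $0$ and all their descendants, without looking at ability. It serves as a benchmark and need not be a threshold policy. We denote its payoff by $H$.

## 3 Theoretical Analysis

We begin with the shape of the optimal thresholds, then analyze the hereditary rule, and finally prove the main result. Proofs omitted here appear in the appendices.

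### The Order of the Optimal Thresholds

**Proposition 1 (Reversal).** *Fix $K$, $\alpha$, $\gamma$, a distribution $\phi_0$ with full support, and $L>K/\min\{\alpha,1-\alpha\}$. For all sufficiently small $\sigma$, with $\tau=\sigma/L$, every optimal policy satisfies*

$$\theta_0(K-1)<\dots<\theta_0(0)<\theta_0(K).$$

For $K=1$ this is strict affirmative action. For $K\ge2$, it says that the poorest agents face a higher bar than every class except the one that cannot rise.

### The Payoff of Inheritance

Let $v(c)$ be the expected discounted payoff of a family that starts in class $c$ and is always admitted, so that $H=\mathrm{Top}_0^\alpha(v)$. For any function $f$, write $\Delta f(c)=f(c+1)-f(c)$, with $\Delta f(K)=0$. Then

$$(1-\gamma)v(c)=z_c\big(1+\gamma\Delta v(c)\big).\tag{3}$$

The expected discount factor at the time this family reaches class $K$ is

$$g(c)=\prod_{j=c}^{K-1}\big(1+x\tau/z_j\big)^{-1}.$$

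**Lemma 1 (Value of a Permanent Place).** *The function $v$ is increasing and concave. The quantity $(1-\gamma)v(c)$ lies in $[z_c,z_K]$ and is nondecreasing in $\gamma$. If $x<1$, then for $c\le c'$,*

$$z_Kg(c)\le(1-\gamma)v(c)\le\frac{z_Kg(c)}{1-x},\qquad \frac{g(c')}{g(c)}\ge\Big(\frac{z_{c'}}{z_c}\Big)^x.$$

Say that a generation *protects the top $\beta$* if every class has at least as many recipients as it has members in the top $\beta$.

**Lemma 2 (A Protected Elite).** *If generation $t$ protects the top $\beta$, then $\mathrm{Top}_t^\beta(v)\le r_t+\gamma\,\mathrm{Top}_{t+1}^\beta(v)$.*

**Proof.** From each class $c$, take the ablest recipients, in the amount that the class contributes to the top $\beta$. Their mean success probability is at least $z_c$. By (3) and $\Delta v\ge0$, their successes plus $\gamma$ times the total of $v$ over their children is at least $\mathrm{Top}_t^\beta(v)$. The children have mass $\beta$, so their total is at most $\mathrm{Top}_{t+1}^\beta(v)$. ∎

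**Theorem 1.** *On every instance, the class-first rule has payoff at least $H$, and $\mathrm{OPT}\le2H$. The factor $2$ is best possible for both the hereditary and the class-first rule.*

**Proof.** The class-first rule always protects the top $\alpha$, so iterating Lemma 2 gives the first claim.

Let $b$ be the lowest class represented in the initial top $\alpha$. Put $\psi(c)=(v(c)-v(b))^+$ and $q=(1-\gamma)(v(b)+v(0))$. We claim that

$$(z_c+z_0)\big(1+\gamma\Delta\psi(c)\big)\le q+(1-\gamma)\psi(c).$$

For $c\ge b$, this follows from (3) at $c$ and at $0$, since $\Delta\psi(c)=\Delta v(c)\le\Delta v(0)$. For $c<b$, it reads $z_c+z_0\le q$, which follows from Lemma 1.

Let $\Psi_t=\sum_c\phi_t(c)\psi(c)$. By (2) and the claim, every policy satisfies

$$r_t+\gamma\Psi_{t+1}=\gamma\Psi_t+\sum_cJ_t(c)\big(1+\gamma\Delta\psi(c)\big)\le\alpha q+\Psi_t.$$

Summing with weights $\gamma^t$ gives

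$$W\le\Psi_0+\frac{\alpha q}{1-\gamma}=H+\alpha v(0)\le2H.$$

For tightness, put mass $\alpha$ in class $1$ and the rest in class $0$, and let $\gamma,\tau\to0$. Both rules earn $\alpha\sigma/2$ in the limit, while selection by ability earns $\alpha\sigma(1-\alpha/2)$. Now let $\alpha\to0$. ∎

### The Cost of Limiting Class Weight

Fix $\kappa>0$ and let $\nu=(1+\sqrt\kappa)^{-2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

**Theorem 2.** *For every $\kappa>0$ the following hold.*

- *(a) On every instance, the $\kappa$-score rule satisfies $\mathrm{OPT}\lesssim K^\nu W$.*
- *(b) For every $K$ there is an instance, with all families initially in class $0$, on which every policy of class weight at most $\kappa$ satisfies $\mathrm{OPT}\gtrsim K^\nu W$.*

By Theorem 1, we may replace $\mathrm{OPT}$ with $H$. Part (a) combines two bounds. Lemma 3 limits what can be gained by climbing the ladder at all. Lemmas 4–6 show that the score rule forms a protected elite of its own, and they bound the cost of waiting for it. Part (b) rests on Lemma 7, which shows that no permitted policy can form an elite much sooner.

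**Lemma 3 (Current Payoff).** *The $\kappa$-score rule satisfies $r_t\gtrsim\mathrm{Top}_t^\alpha(z)$ for all $t$, and*

$$H\lesssim(1+2K/L)^{\max\{1-x,\,\nu\}}\,W.$$

**Proof.** The recipients' total score is at least that of the top $\alpha$, taken without regard to ability. The latter is at least $\min\{1,\kappa\}\mathrm{Top}_t^\alpha(z)$. An agent's success probability is at least $\min\{1,1/\kappa\}$ times its score. This proves the first claim and gives $(1-\gamma)W\gtrsim\mathrm{Top}_0^\alpha(z)$.

Now apply Lemma 1 with impatience $x'=\min\{x,1-\nu\}$, using monotonicity in $\gamma$. This yields $(1-\gamma)v(c)\le z_c(z_K/z_c)^{1-x'}/\nu$. Finally, $z_K/z_c\le1+2K/L$. ∎

For Lemmas 4–6 we consider the $\kappa$-score rule and assume

$$L>\kappa,\qquad K\ge2\kappa,\qquad x\le1-\nu.\tag{4}$$

Put $\eta=\kappa/L<1$. The rule has the form

$$\pi_t(c)=\min\{1,\ \eta(c-y_t)^+\},$$

where we take the largest real $y_t$ that fills the capacity. Families never move down, so $y_t$ is nondecreasing.

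Let $b_t$ be the lowest class with $\pi_t>0$, and let $m=\lceil1/\eta\rceil\le2L/\kappa$. All classes from $b_t+m$ upward are fully admitted. With $A=1+4/\kappa$, we have $z_{c+m}\le Az_c$ for every $c\ge0$.

The next lemma says that successes spread upward over a range of classes whose width grows exponentially in time.

**Lemma 4 (Spreading).** *There are a constant $C_0=C_0(\kappa)$ and a number $k\in[\min\{1,\kappa\},\kappa]$, with $L^{1/k}\lesssim L^{1/\kappa}$, such that the following holds. If $y_s\ge-L$, then for all $t\ge s$ and $b_s\le c<K$,*

$$J_t(c+1)\ge\Big[1-C_0\Big(e^{-\tau(t-s)}\frac{z_c}{z_{b_s}}\Big)^k\Big]J_t(c).$$

The condition $y_s\ge-L$ is automatic when $\kappa\ge1$, because $\alpha<1$.

**Lemma 5 (Emergence of an Elite).** *If $y_s\ge-L$, then $\alpha z_Kg(b_s)/(1-\gamma)\lesssim L^{x/\kappa}W_s$.*

**Proof.** Let $t^*\le\infty$ be the first $t\ge s$ with $b_t+2m>K$. From $t^*$ onward, every recipient's class satisfies $z_c\ge z_K/A^2$. So if $t^*$ is finite,

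$$W_{t^*}\ge\frac{\alpha z_K}{A^2(1-\gamma)}.\tag{5}$$

Since $L^{x/\kappa}\gtrsim1$, this settles the case $t^*=s$. Assume $t^*>s$.

Let $\beta=\alpha/(1+2A)$. Call a generation $t\in[s,t^*)$ *diffuse* if its fully admitted classes have total mass $S<\beta$. We claim that every diffuse generation satisfies

$$\frac{z_{b_t}}{z_{b_s}}>\frac{e^{\tau(t-s)}}{A^2(2mC_0)^{1/k}}\gtrsim e^{\tau(t-s)}L^{-1/\kappa}.\tag{6}$$

Suppose the first inequality fails. Then the bracket in Lemma 4 is at least $1-1/(2m)$ for $b_t\le c<b_t+2m$. Hence $J_t(c+m)\ge J_t(c)/2$ for $b_t\le c<b_t+m$. Class $c+m$ is fully admitted, so (2) gives

$$\phi_t(c+m)\ge\pi_t(c)\phi_t(c)/(2A).$$

Summing over these $c$ gives $S\ge(\alpha-S)/(2A)$, that is, $S\ge\beta$. This proves the claim.

By (6), only finitely many generations are diffuse. Let $u$ be the last one, or let $u=s$ if there is none. Lemma 1, (6) and $\gamma e^{x\tau}\ge1$ give

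$$\gamma^{u-s}g(b_u)\gtrsim L^{-x/\kappa}g(b_s).$$

Every generation strictly between $u$ and $t^*$ protects the top $\beta$. If $t^*$ is finite, then $\mathrm{Top}_{t^*}^\beta(v)\le A^2W_{t^*}$ by (5). Iterating Lemma 2 therefore gives

$$A^2W_{u+1}\ge\mathrm{Top}_{u+1}^\beta(v)\ge\beta v(b_u)\ge\frac{\beta z_Kg(b_u)}{1-\gamma}.$$

The middle step holds because generation $u$ has mass at least $\alpha$ in classes $b_u$ and above. The lemma follows from $W_s\ge\gamma^{u+1-s}W_{u+1}$ and $\gamma\ge1/2$. ∎

**Lemma 6 (Cost of Delay).** *Under (4), $H\lesssim L^{x/\kappa}W$.*

**Proof.** Let $\bar\pi(c)=\min\{1,\eta(c+L)\}$ be the admission rates at $y=-L$, and let $\bar\lambda(c)$ be the corresponding values of (1). Define $\bar g$ like $g$, with $\bar\lambda(j)$ in place of $z_j$. The two products differ only in factors with $j<m$, and $\bar\lambda(j)\ge\min\{1,\kappa\}\sigma/2$. Since $m\le2L/\kappa$, we obtain $g\lesssim\bar g\le g$.

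Follow the class $X_t$ of one family under the score rule, and let $T_K$ be the time at which it reaches $K$. Let $\zeta$ be the first time at which $X_t=K$ or $\pi_t(X_t)<\bar\pi(X_t)$. The process $\gamma^t\bar g(X_t)$, stopped at $\zeta$, is a bounded submartingale.

If $\zeta$ is finite and $X_\zeta<K$, then $y_\zeta>-L$ and $X_\zeta<b_\zeta+m$. In that case $g(X_\zeta)\le(1+2/L)^mg(b_\zeta)\lesssim g(b_\zeta)$. Optional stopping gives

$$g(X_0)\lesssim\mathbb E\big[\gamma^{T_K}\big]+\sup_{s:\,y_s\ge-L}\gamma^sg(b_s).$$

Multiply by $z_K/(1-\gamma)$ and total over the initial top $\alpha$. By Lemma 1, the left side becomes at least $\nu H$. The first term on the right becomes at most $\sum_t\gamma^t\mathrm{Top}_t^\alpha(z)$, which is $\lesssim W$ by Lemma 3. The second becomes $\lesssim L^{x/\kappa}W$ by Lemma 5, because $\gamma^sW_s\le W$. ∎

**Proof of Theorem 2(a).** If $L\le\kappa$, the score rule is the class-first rule and Theorem 1 applies. If $L>\kappa$ but another condition in (4) fails, Lemma 3 suffices. Lemma 3 also suffices if $L\ge K$.

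In the remaining case, Lemmas 3 and 6 give $H\lesssim\min\{P,Q\}\,W$, where

$$P=L^{x/\kappa},\qquad Q=(K/L)^{1-x}.$$

We have $P^{\kappa/x}Q^{1/(1-x)}=K$. By Cauchy–Schwarz, $\kappa/x+1/(1-x)\ge(1+\sqrt\kappa)^2$. Hence $\min\{P,Q\}\le K^\nu$. ∎

For part (b), we use the instance that makes these inequalities tight:

$$x=\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad L=K^x,\qquad\tau=\frac1{2K},\qquad\alpha=K^{-3},\qquad\phi_0(0)=1.\tag{7}$$

Here $\sigma+\tau K\le1$ and $L^{x/\kappa}=(K/L)^{1-x}=K^\nu$.

**Lemma 7 (Slow Concentration).** *For sufficiently large $K$, instance (7) has a generation $T$ with $e^{\tau T}\asymp L^{1/\kappa}$ such that every policy of class weight at most $\kappa$ satisfies $\mathrm{Top}_T^\alpha(z)\lesssim\alpha\sigma$.*

**Proof of Theorem 2(b).** Since $\mathrm{OPT}\ge W$ always, we may assume that $K$ is large.

Let $Z_t=\mathrm{Top}_t^\alpha(z)+\alpha z_0$. By (2), $r_t\le Z_t$. The whole population climbs at most $r_t$ classes in total during generation $t$, so $Z_{t+1}\le Z_t+\tau r_t\le(1+\tau)Z_t$. Together with Lemma 7 and $r_t\le\alpha(\sigma+\tau K)$, this gives

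$$r_t\lesssim\alpha\sigma\min\big\{(1+\tau)^{(t-T)^+},\ K/L\big\}.$$

Since $\gamma\le(1+\tau)^{-x}$ and $\tau^2T\lesssim1$, we have $\gamma^T\lesssim L^{-x/\kappa}$. Summing geometric series,

$$W\lesssim\frac{\alpha\sigma}\tau\Big(1+L^{-x/\kappa}(K/L)^{1-x}\Big)=2\alpha L.$$

On the other hand, $g(0)\ge\exp(-x\sum_{j<K}\tau/z_j)\ge e^{-2/L}(z_0/z_K)^x$. By Lemma 1,

$$\mathrm{OPT}\ge H=\alpha v(0)\gtrsim\alpha K(L/K)^x=\alpha LK^\nu.\qquad∎$$

**Insights from the Analysis.** Raising a family's class pays off only if its descendants are admitted. When opportunities are scarce and ability dominates class, meritocracy spreads its successes over many families whose children mostly lose the next competition. A bounded legacy preference makes an elite form sooner. On instance (7), however, the wait is still about $(\ln L)/(\kappa\tau)$ generations.

Large losses require intermediate patience. Lemmas 3 and 6 show that the score rule is within a constant factor of optimal if $L\ge K$ or if $x\le1/\ln(K+1)$. At the other extreme, meritocracy becomes optimal as $\gamma\to0$.

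## 4 Discussion and Future Directions

In the two-class model, the agents who can still rise are exactly the disadvantaged ones, and efficiency and affirmative action point the same way. On a linear ladder these two groups differ. A planner who values only payoff can then come within a factor of two of the optimum through inheritance alone. Every fixed limit on class weight costs a power of $K$ in the worst case, and Theorem 2 identifies that power.

Three questions remain. First, meritocracy and the best affirmative action policy have the same worst-case order, but we do not know whether they are within a constant factor on every instance. Second, sharply diminishing returns to class, or downward mobility after failure, may restore the optimality of affirmative action. Third, our proofs use the uniform ability distribution, and it would be interesting to know how the exponent depends on the upper tail of ability.

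## Appendix A: Properties of the Value Functions

**Proof of Lemma 1.** The expected payoff of an always-admitted family in generation $t$ is nondecreasing in $t$ and lies in $[z_c,z_K]$. The quantity $(1-\gamma)v(c)$ is its average at a geometrically distributed time. This gives the stated range and the monotonicity in $\gamma$.

Write $d_c=\Delta v(c)$ and $\chi(d)=\tau+\gamma\tau d-(1-\gamma)d$. For $c<K$, subtracting consecutive instances of (3) gives $(1-\gamma)d_c=\tau+\gamma z_{c+1}d_{c+1}-\gamma z_cd_c$. Hence

$$(1-\gamma+\gamma z_c)(d_c-d_{c+1})=\chi(d_{c+1}),\qquad\chi(d_c)=\gamma z_{c+1}(d_c-d_{c+1}).$$

Since $\chi(d_K)=\tau>0$, downward induction gives $d_0>\dots>d_K=0$.

For $x<1$, substitution in (3), whose solution is unique, verifies that

$$(1-\gamma)v(c)=\frac{z_Kg(c)-xz_c}{1-x}.$$

This gives the upper bound. The lower bound counts only the payoffs earned after reaching class $K$. Finally, $g(c+1)/g(c)=1+x\tau/z_c\ge(z_{c+1}/z_c)^x$. ∎

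**Proof of Proposition 1.** Let $V(\phi)$ be the optimal payoff from initial distribution $\phi$. We first check that $V$ is concave and monotone under stochastic dominance. We argue by induction on a finite horizon and pass to the limit.

For monotonicity, match each recipient to an agent of the same ability and weakly higher class in the dominating population. Then move the places within each class to its ablest members. Both steps weakly improve the current payoff and the next distribution.

For concavity, put $s(c)=\pi(c)\phi(c)$. The capacity constraints are linear in $(s,\phi)$, and

$$J(c)=(\sigma+\tau c)s(c)-\frac{\sigma s(c)^2}{2\phi(c)}$$

is jointly concave. So mixing two pairs $(s,\phi)$ gives at least the mixed payoff, and a next distribution that dominates the mixed one.

The best payoff in a single generation is $\sigma G(\phi)$, where

$$G(\phi)=\min_q\Big\{\alpha q+\sum_c\phi(c)\,\mathbb E\,(a+c/L-q)^+\Big\}.$$

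Meritocracy attains it. Under any policy, $\phi_t$ differs from $\phi_0$ by $O(\sigma t)$. Hence $V/\sigma\to G/(1-\gamma)$ uniformly as $\sigma\to0$.

Let $\bar c$ be the mean class under $\phi_0$. The meritocratic admission rates there are $\pi^\circ(c)=\alpha+(c-\bar c)/L$, and they lie in $(0,1)$. The minimizing $q$ is unique, so $G$ is differentiable at $\phi_0$, with gradient $(\pi^\circ(c)^2/2)_c$. The increments of this vector are positive and strictly increasing.

When concave functions converge, their supergradients at converging interior points tend to the gradient of the limit, provided that gradient exists (Rockafellar, 1970, Theorem 24.5). So for small $\sigma$, every supergradient $p$ of $V$ at $\phi_1$ satisfies

$$0=\Delta p(K)<\Delta p(0)<\dots<\Delta p(K-1).$$

Under an optimal policy, $r_0/\sigma=(V(\phi_0)-\gamma V(\phi_1))/\sigma\to G(\phi_0)$. Since $r_0/\sigma$ is strictly concave in $\pi_0$, we get $\pi_0\to\pi^\circ$. In particular, $\pi_0$ is interior for small $\sigma$, so places can be moved from any class $c$ to any other class $c'$. The one-sided derivative of $r_0+\gamma V(\phi_1)$ under this move is

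$$\theta_0(c')\big(1+\gamma\Delta p(c')\big)-\theta_0(c)\big(1+\gamma\Delta p(c)\big)$$

for some supergradient $p$. It must be nonpositive. Thus $\Delta p(c')>\Delta p(c)$ forces $\theta_0(c')<\theta_0(c)$. ∎

## Appendix B: Omitted Proofs

### Proof of Lemma 4

*Step 1: the slope of $\lambda$.* Define

$$(k,h)=\begin{cases}(\kappa,\ 0)&\text{if }\kappa\le1,\\(1,\ 0)&\text{if }\kappa>1\text{ and }L<\kappa^2,\\(\kappa-(\kappa-1)\eta,\ \kappa-1)&\text{if }\kappa>1\text{ and }L\ge\kappa^2.\end{cases}$$

In each case $\min\{1,\kappa\}\le k\le\kappa$, $h\le k$ and $h\tau/z_0\le1/2$. Also $k\tau\le\kappa/K\le1/2$. The bound $L^{1/k}\lesssim L^{1/\kappa}$ is clear in the first two cases. In the third it follows from $1/k-1/\kappa\le\kappa/L$.

Let $c<K$ have $\pi=\pi_t(c)>0$, and put $\pi'=\pi_t(c+1)=\min\{1,\pi+\eta\}$. By (1),

$$\Delta\lambda_t(c)=\tau\pi'+(\pi'-\pi)\Big(\sigma+\tau c-\frac\sigma2(\pi+\pi')\Big)\ge\tau\pi'+\kappa\tau(1-\pi').$$

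The inequality is immediate if $\pi'=1$, and otherwise it follows from $\pi'-\pi=\eta$. Using $\pi'\le\pi+\eta$ in the third case, we obtain in all three cases

$$\Delta\lambda_t(c)+h\tau\pi_t(c)\ge k\tau.\tag{8}$$

*Step 2: the inductive claim.* Write $b=b_s$, and for $c\ge b$ define

$$\varepsilon_t(c)=(1-k\tau)^{(t-s)-(c-b)}\prod_{j=b+1}^c(1-h\tau/z_j)^{-1}.$$

We use $-\ln(1-u)\le u+u^2$ on $[0,1/2]$, together with $\tau K\le1$, $\tau/z_j\le1/j$ and $\sum_{j=b+1}^c\tau/z_j\le\ln(z_c/z_b)$. These give

$$\varepsilon_t(c)\lesssim e^{-k\tau(t-s)}(z_c/z_b)^h\le\big(e^{-\tau(t-s)}z_c/z_b\big)^k.$$

It therefore suffices to prove, by induction on $t$, that

$$J_t(c+1)\ge(1-\varepsilon_t(c))J_t(c)\qquad(b\le c<K).\tag{9}$$

For $t=s$ this holds because $\varepsilon_s(c)\ge1$.

*Step 3: the population moves.* Assume (9) at time $t$, and fix $c$. Put

$$\varepsilon=\varepsilon_t(c),\qquad\varepsilon^+=\varepsilon_{t+1}(c)=(1-k\tau)\varepsilon,\qquad\varepsilon^-=(1-h\tau/z_c)\varepsilon^+.$$

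We may assume that $\varepsilon^+<1$ and $c>y_{t+1}$, since otherwise (9) is trivial at time $t+1$.

If $c>b$, then $\varepsilon^-=\varepsilon_t(c-1)$. If $c=b$, then $J_t(c-1)=0$. In both cases $J_t(c-1)\le J_t(c)/(1-\varepsilon^-)$.

Let $\hat J(j)=\lambda_t(j)\phi_{t+1}(j)$ be the successes that the new population would have under the old thresholds. With $\lambda=\lambda_t(c)$ and $\lambda'=\lambda_t(c+1)$,

$$\hat J(c)=(1-\lambda)J_t(c)+\lambda J_t(c-1),\qquad\hat J(c+1)\ge(1-\lambda')J_t(c+1)+\lambda'J_t(c).$$

The second relation is an equality unless $c+1=K$. Since $\varepsilon^-\le\varepsilon^+$, it follows that

$$(1-\varepsilon^+)\hat J(c)\le(1-\varepsilon^++\lambda\varepsilon^-)J_t(c),\qquad\hat J(c+1)\ge\big(1-\varepsilon(1-\lambda')\big)J_t(c).$$

By (2) and (8),

$$\varepsilon(1-\lambda')+\lambda\varepsilon^-\le\varepsilon\big(1-(\lambda'-\lambda)-h\tau\lambda/z_c\big)\le\varepsilon(1-k\tau)=\varepsilon^+.$$

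Therefore $\hat J(c+1)\ge(1-\varepsilon^+)\hat J(c)$.

*Step 4: the thresholds move.* Regard $\lambda(c)$ as a function of the cutoff $y\in[y_t,y_{t+1}]$, and note that $y\ge-L$. Where $\eta(c-y)>1$ it is constant in $y$. Where $0<\eta(c-y)<1$,

$$-\frac{\partial}{\partial y}\ln\lambda(c)=\frac1{c-y}\cdot\frac{R-1}{R-1/2},\qquad R=\frac{L+c}{\kappa(c-y)}\ge1.$$

Because $y\ge-L$, both factors are nonnegative and nonincreasing in $c$. Integrating over $y$ gives

$$\frac{\lambda_{t+1}(c+1)}{\lambda_t(c+1)}\ge\frac{\lambda_{t+1}(c)}{\lambda_t(c)}.$$

Multiplying this by the conclusion of Step 3 proves (9) at time $t+1$. ∎

### Proof of Lemma 7

We divide time into epochs and flag the families that climb unusually fast. We show that the unflagged families have a geometrically decaying distribution, and that this keeps the flagged mass small.

*Step 1: setup.* Let $\ell=1/\tau=2K$. Epoch $j\ge1$ runs from time $(j-1)\ell$ to time $j\ell$. Put

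$$w_j=e^{\kappa j},\qquad\xi_j=\sqrt{L/w_j},\qquad F_j=\big\lceil\sqrt{w_jL}\,\big\rceil.$$

Let $M\ge2$ be a constant, chosen in Step 3. Let $n$ be the largest integer with $\xi_n\ge M$, and set $T=n\ell$. Then $e^{\tau T}\asymp L^{1/\kappa}$. For $j\le n$ we have $\xi_jw_j\le F_j\le2L/\xi_j\le L$.

At the end of epoch $j$, flag every unflagged family whose class is at least $F_j$. Flags do not affect the policy. Let $N_t(c)$ be the mass of unflagged families in classes $c$ and above.

For $t\le T$ and large $K$, we have $\phi_t(0)\ge1-\alpha T\ge1/2$. Thus $\pi_t(0)\le2\alpha\le\eta$, where $\eta=\kappa/L$. The limit on class weight then gives $\pi_t(c-1)\le c\eta$. With the convention $\lambda_t(-1)=0$, equation (1) yields, for $0\le c<F_j$,

$$\lambda_t(c)-\lambda_t(c-1)\le\tau c\eta+\eta(\sigma+\tau c)\le\delta_j:=\kappa\tau(1+2F_j/L).\tag{10}$$

*Step 2: geometric tails.* Let $\epsilon_0=1$, and let $\epsilon_{t+1}=(1-\delta_j)\epsilon_t$ for each step of epoch $j$. We claim that throughout epoch $j$,

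$$N_t(c+1)\le(1-\epsilon_t)N_t(c)\qquad(0\le c<F_j).\tag{11}$$

This holds at time $0$. Within an epoch,

$$N_{t+1}(c)=(1-\lambda_t(c-1))N_t(c)+\lambda_t(c-1)N_t(c-1).$$

So (11) at time $t$ implies

$$N_{t+1}(c+1)\le\big(1-\epsilon_t+\epsilon_t\lambda_t(c)\big)N_t(c),$$

$$(1-\epsilon_t)N_{t+1}(c)\ge\big(1-\epsilon_t+\epsilon_t\lambda_t(c-1)\big)N_t(c).$$

Subtract these, and use (10) and $N_t(c)\le N_{t+1}(c)$. This gives (11) at time $t+1$.

Flagging subtracts $N_t(F_j)$ from $N_t(c)$ for $c\le F_j$, and it sets all later tails to zero. After flagging, the inequality in (11) therefore holds for every $c$. This starts the next epoch and proves the claim.

For large $K$ we have $\delta_j\le3\kappa\tau\le1/2$. Hence

$$\ln\frac1{\epsilon_{j\ell}}\le\sum_{i\le j}\ell(\delta_i+\delta_i^2)\le\kappa j+4\kappa\sum_{i\le n}\frac1{\xi_i}+9\kappa^2\tau n.$$

The $\xi_i$ form a geometric sequence with $\xi_n\ge2$, and $\tau n\lesssim1$. So $1/\epsilon_{j\ell}\le C_1w_j$, for a constant $C_1\ge1$ that does not depend on $M$.

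*Step 3: few families are flagged.* Let $D_j=\lceil C_1w_j\rceil$ and $Y_j=D_1+\dots+D_j$, with $Y_0=0$. Since $Y_j+D_j\lesssim w_j$, we can choose $M=M(\kappa)$ so that $F_j\ge Mw_j\ge2(Y_j+D_j)$.

Using the tails just before flagging, define

$$\Phi_j(y)=\sum_{y<c\le F_j}N_{j\ell}(c),\qquad\Phi_0=0.$$

By (11), $\Phi_j(y+d)\le e^{-d/D_j}\Phi_j(y)$ for integers $y,d\ge0$.

In epoch $j$, the successes in classes below $F_j$ have total mass at most $\ell\alpha(\sigma+\tau F_j)\le2\alpha L$. Hence $\Phi_j(y)\le\Phi_{j-1}(y)+2\alpha L$. Combining the two bounds,

$$\Phi_j(Y_j)\le e^{-1}\big(\Phi_{j-1}(Y_{j-1})+2\alpha L\big),$$

so $\Phi_j(Y_j)\le2\alpha L$ by induction. The mass flagged at the end of epoch $j$ therefore satisfies

$$f_j=N_{j\ell}(F_j)\le\frac{\Phi_j(F_j-D_j)}{D_j}\le\frac{2\alpha L}{D_j}\,e^{-F_j/(2D_j)}\le2\alpha\,\xi_j^2\,e^{-\xi_j/(4C_1)}.$$

*Step 4: the flagged families contribute little.* Let $X_t$ be a family's class. By (2), $(1+\tau)^{-t}z_{X_t}$ is a supermartingale.

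Whether a family will be flagged in epoch $j$ is determined when it first reaches $F_j$, and $z_{F_j}\le2\sigma$. At most $(n-j+1)\ell$ generations then remain before $T$. By optional stopping, the total of $z$ at time $T$ over the families flagged in epoch $j$ is at most

$$2\sigma e^{n-j+1}f_j\le2e\sigma\,\xi_j^{2/\kappa}f_j.$$

Summing over $j$ gives at most

$$4e\,\alpha\sigma\sum_{j\le n}\xi_j^{2+2/\kappa}e^{-\xi_j/(4C_1)}\lesssim\alpha\sigma\sum_{j\le n}\frac1{\xi_j}\lesssim\alpha\sigma.$$

Every family still unflagged at time $T$ has class below $F_n\le L$, so its value of $z$ is at most $2\sigma$. Therefore $\mathrm{Top}_T^\alpha(z)\lesssim\alpha\sigma$. ∎
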